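\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\dd}{\mathbf d}
\newcommand{\h}{\mathbf h}
\newcommand{\s}{\mathbf s}
\newcommand{\oo}{\mathbf o}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\Db}{\mathsf D}
\newcommand{\Fb}{\mathsf F}
\newcommand{\Gb}{\mathsf G}
\newcommand{\Mb}{\mathsf M}
\newcommand{\FF}{\mathcal F}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\CPP}{\mathcal{CPP}}
\newcommand{\CMP}{\mathcal{CMP}}
\newcommand{\CPI}{\mathcal{CPI}}
\DeclareMathOperator{\dist}{dist}
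\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{Sparse Completely Positive Reformulations of Two-Stage Quadratic Problems: Polylogarithmic Blocks Suffice for Most Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gabl showed that a two-stage quadratic problem with $S$ scenarios has an exact convex reformulation with $O(S)$ variables. It uses a single cone that couples all scenarios. Replacing this cone by one completely positive block per scenario gives a relaxation that is strong in experiments, but known to be exact only in special cases. We show, for linearly constrained problems, that this relaxation becomes exact for most objectives once a few redundant first-stage variables are added. The new variables do not depend on the objective. For equally likely scenarios and fixed stage dimensions and conditioning, their number is polylogarithmic in $S$. Exactness holds with high probability under a random perturbation of the linear costs, whatever the indefinite quadratic costs are. We also prove that exceptional objectives are unavoidable. A reformulation of the two-stage standard quadratic problem that is exact for all objectives needs a completely positive block of order $\Omega(S)$. If arbitrary semialgebraic cones are allowed, it needs one of dimension $\Omega(S)$.
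\end{abstract}

\section{Introduction}

In \cite{BGMP}, Bomze, Gabl, Maggioni and Pflug minimized the expectation of an indefinite quadratic function subject to
\begin{equation}\label{eq:St}\tag{2St3QP}
(\x,\y_i)\in\Delta,\qquad i\in\irg1S,
\end{equation}
where $\Delta\subset\R^{n_1+n_2}$ is the unit simplex, $\x$ is the first-stage decision and $\y_i$ is the recourse in scenario $i$. This is an instance of
\begin{equation}\label{eq:P}
\begin{split}
\min_{\z=(\x,\y_1,\dots,\y_S)}\ & f(\z):=\sum_{i=1}^Sp_i\,q_i(\x,\y_i)\\
\text{s.t.: }& (\x,\y_i)\in\FF_i:=\{(\x,\y)\in\R^{n_1+n_2}_+\colon \Fb_i\x+\Gb_i\y=\mathbf r_i\},\quad i\in\irg1S,
\end{split}
\end{equation}
with probabilities $p_i>0$, bounded sets $\FF_i$, and
\[
q_i(\x,\y)=\x\T\mathsf A\x+\x\T\mathsf B_i\y+\y\T\mathsf C_i\y+\mathbf a\T\x+\mathbf c_i\T\y .
\]

Burer's theorem \cite{Burer} turns \eqref{eq:P} into a linear problem over the completely positive matrices of order $1+n_1+Sn_2$. The main theorem of Gabl \cite[Section 3.2]{Gabl} lowers the number of variables to $O(S(n_1+n_2)^2)$. It also allows general ground cones and certain quadratic constraints. However, its cone $\CMP$ consists of the arrowhead partial matrices that have a completely positive completion, so it still ties all scenarios together. The model that is used in computations replaces $\CMP$ by the larger cone $\CPI$, which only asks for $S$ completely positive blocks with a common first-stage part. Why this loses so little is the question that motivates \cite{Gabl}.

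The exactness results we know for such block relaxations need special structure. They assume a block-clique pattern \cite{KKT}, additional conditions on arrowhead data \cite{Gabl25}, exactness of local subproblems \cite{KKA}, or a form of convexity \cite{ZZNT}. When the shared variables are binary, Cifuentes, Dey and Xu \cite{CDX} close the gap of a decomposition by redundant nonlinear coupling constraints, of which there may be exponentially many. Zou, Ahmed and Sun \cite{ZAS} treat continuous shared variables approximately, by binary expansion. For fixed stage dimensions, Del Pia \cite{DelPia} solves two-stage quadratic problems in polynomial time, which is a different matter from finding a small convex formulation. Fattahi and G\'omez \cite{FG} study probabilistically exact convexification for another class, namely quadratic problems with indicator variables.

\subsubsection*{Contribution}

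Our main result, Theorem~\ref{thm:main}, allows us to replace $\CMP$ by $\CPI$ in Gabl's reformulation of \eqref{eq:P}. We append $N$ redundant variables to $\x$, without looking at the objective. The resulting relaxation has $S$ ordinary completely positive blocks of order $1+n_1+n_2+N$. If the linear costs are independent with densities at most $\phi$, it is exact with probability at least $1-\delta$, where
\begin{equation}\label{eq:Lambda}
N\le\Lambda^{O(n_1)},\qquad \Lambda:=\frac{(n_1+n_2)H\phi}{\delta}\,\log_2\frac{2}{p_{\min}} .
\end{equation}
Here $H$ is a condition number of the individual matrices $\Gb_i$, defined in Section~\ref{sec:pos}. Neither convexity nor relatively complete recourse is assumed. Theorem~\ref{thm:lower} shows that no such result can hold for all objectives. For $p_i=1/S$ and fixed $n_1,n_2,H,\phi,\delta$, the comparison is as follows.

\begin{center}\small
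\begin{tabular}{l|l|l|l}
 & variables & conic constraints & exact\\ \hline
\cite{Burer} & $\Theta(S^2)$ & one block of order $\Theta(S)$ & always\\
\cite{Gabl} & $\Theta(S)$ & one cone of dimension $\Theta(S)$ & always\\
Theorem~\ref{thm:main} & $S(\log S)^{O(n_1)}$ & $S$ blocks of order $(\log S)^{O(n_1)}$ & with probability $1-\delta$
\end{tabular}
\end{center}
By Theorem~\ref{thm:lower}, the order in the first row and the dimension in the second are optimal.

\subsubsection*{Outline}

Section~\ref{sec:neg} recalls two classical results and proves the lower bound. Section~\ref{sec:pos} constructs the relaxation, proves the main theorem and discusses its limitations.

\subsection*{Notation}

Matrices are sans-serif, vectors are bold, $\oo$ is the zero vector, and $\irg lk=\{l,\dots,k\}$. Norms are Euclidean or spectral, and $t_+=\max\{t,0\}$. We write $\CPP_k$ for the cone of sums of matrices $\vv\vv\T$ with $\vv\in\R^k_+$. The feasible set of \eqref{eq:P} is $\FF\subset\R^n$, where $n=n_1+Sn_2$, and we assume it is nonempty. Constants hidden in $O(\cdot)$ in the theorems and proofs are absolute.

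\section{Reformulations for all objectives and why they must be large}\label{sec:neg}

We will use the following two known results.

\begin{thm}[\cite{Burer}]\label{thm:Burer}
Let $\{\vv\ge\oo\colon\Mb\vv=\mathbf b\}$ be a nonempty polytope on which $v_j\le1$ for $j\in\mathcal B$. The completely positive matrices $\left(\begin{smallmatrix}1&\vv\T\\ \vv&\mathsf V\end{smallmatrix}\right)$ with
\begin{equation}\label{eq:Burer}
\Mb\vv=\mathbf b,\qquad \diag(\Mb\mathsf V\Mb\T)=\diag(\mathbf b\mathbf b\T),\qquad V_{jj}=v_j\quad(j\in\mathcal B)
\end{equation}
are exactly the moment matrices of the finitely supported probability measures on those points of the polytope whose coordinates in $\mathcal B$ are binary.
\end{thm}

\begin{thm}[\cite{GJSW}]\label{thm:chordal}
A symmetric partial matrix with specified diagonal and chordal specification graph has a positive semidefinite completion if all its fully specified principal submatrices are positive semidefinite.
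\end{thm}

A \emph{conic relaxation} consists of a finite product $\mathcal C=\prod_b\mathcal C_b$ of closed convex semialgebraic cones, an affine space $\mathcal A$ and a linear map $\pi$, such that $\pi(\mathcal A\cap\mathcal C)$ contains the lift
\[
\bigl(\x,\ \x\x\T,\ (\y_i,\ \y_i\x\T,\ \y_i\y_i\T)_{i\in\irg1S}\bigr)
\]
of every feasible point. The objective is linearized and composed with $\pi$. The number of cones is unrestricted. All reformulations in the table above are of this kind.

Averkov \cite{Averkov} and Saunderson \cite{Saunderson} bound block sizes by neighborliness. We instead rescale the certificates of Gouveia, Parrilo and Thomas \cite{GPT} near a vertex and pass to the limit. Local degenerations and fractional powers were used to exclude semidefinite lifts by Scheiderer \cite{Scheiderer} and by Bodirsky, Kummer and Thom \cite{BKT}.

In this section we consider \eqref{eq:St} with $n_1\ge2$, $n_2\ge3$ and $K:=\lfloor S/2\rfloor\ge2$. We eliminate the last coordinate of each $\y_i$ and write $\z\in\R^m$ for the remaining variables. Every sufficiently small $\z\ge\oo$ is then feasible. Let $s$, $u_l$ and $v_l$ be the sums of the remaining coordinates of $\x$, $\y_{2l-1}$ and $\y_{2l}$, respectively, for $l\in\irg1K$. Each of these groups has at least two members. With $\varepsilon:=1/(8K^2)$ put
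\[
\begin{split}
Q(\z):={}&\varepsilon(s-K-1)^2+\varepsilon K^2\\
&+\sum_{l=1}^K\bigl[u_l^2-2u_l(\varepsilon+s-2l)+v_l^2-2v_l(\varepsilon-s+2l)+(s-2l)^2+\varepsilon^2\bigr].
\end{split}
\]
This polynomial has no products between different scenarios.

Over $u_l,v_l\ge0$, the $l$-th bracket is minimized at $u_l=(\varepsilon+s-2l)_+$ and $v_l=(\varepsilon-s+2l)_+$, with value $-2\varepsilon|s-2l|-(\varepsilon-|s-2l|)_+^2$. Hence the minimum of $Q$ for fixed $s$ is
\[
\varepsilon\dist\bigl(s,\{1,3,\dots,2K+1\}\bigr)^2-\sum_l(\varepsilon-|s-2l|)_+^2 .
\]
This is nonnegative because $\varepsilon(1-\varepsilon)^2\ge\varepsilon^2$. So $Q\ge0$ on $\R^m_+$, and for each $k\in\irg0K$ it vanishes when
\begin{equation}\label{eq:zeros}
s=2k+1,\qquad u_l=(2k+1-2l+\varepsilon)_+,\qquad v_l=(2l-2k-1+\varepsilon)_+ .
\end{equation}
The positive values in \eqref{eq:zeros} are $s,u_1,\dots,u_k,v_{k+1},\dots,v_K$.

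By a \emph{signomial} we mean a finite linear combination of monomials $\z^\alpha$ with $\alpha\in\mathbb Q^m$.

\begin{lem}\label{lem:rigid}
Let $Q$ be a finite sum of signomials that are nonnegative for $\z>\oo$. Then one summand has the following property for every $l\in\irg1K$: all quadratic monomials in the group of $u_l$, or all those in the group of $v_l$, occur in it with nonzero coefficients.
\end{lem}

\begin{proof}
Let $g$ be a summand, so that $0\le g\le Q$. Letting one variable tend to zero, or scaling $\z$ to infinity, shows that all exponents of $g$ satisfy $\alpha\ge0$ and $\sum_j\alpha_j\le2$. Thus $g$ extends continuously to $\R^m_+$.

Fix $k$. Let $I$ be the set of coordinates in the groups that are positive in \eqref{eq:zeros}, and set all other coordinates to zero. The restriction of $g$ can be written as
\[
g_I=\sum_{\alpha\in[0,1)^I}\z^\alpha P_\alpha(\z)
\]
with polynomials $P_\alpha$, where $\deg P_0\le2$ and $\deg P_\alpha\le1$ for $\alpha\ne0$. Let $\mathcal Z$ be the set of positive vectors in $\R^I$ with the group sums \eqref{eq:zeros}. Both $g_I$ and all $z_j\partial_jg_I$ vanish on $\mathcal Z$.

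Any relation $\sum_{\alpha\in[0,1)^I}\z^\alpha\tilde P_\alpha=0$ on $\mathcal Z$ with polynomials $\tilde P_\alpha$ holds termwise. Indeed, each group has at least two members and a nonzero sum. So the equations $z_j=0$ define distinct hyperplanes in the complex affine hull of $\mathcal Z$. Analytic continuation around the $j$-th hyperplane multiplies $\z^\alpha$ by $\exp(2\pi\mathrm i\alpha_j)$, and distinct characters of $\mathbb Z^I$ are linearly independent.

Consequently $P_\alpha$ and $\alpha_jP_\alpha+z_j\partial_jP_\alpha$ vanish on $\mathcal Z$, so every $P_\alpha$ vanishes there together with its gradient. This forces $P_\alpha=0$ for $\alpha\neq0$. It also makes $g_I=P_0$ a quadratic form in the deviations of the group sums from \eqref{eq:zeros}. The form is positive semidefinite because $g_I\ge0$ near $\mathcal Z$.

For each $k$ we have thus obtained a positive semidefinite matrix, indexed by
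\[
1,\ s,\ u_1,\dots,u_k,\ v_{k+1},\dots,v_K,
\]
whose kernel contains the vector of the corresponding values \eqref{eq:zeros}. These matrices agree on their overlaps, since their entries are read off from the coefficients of $g$. Each index occurs for an interval of values of $k$. The resulting partial matrix therefore has an interval graph, which is chordal, and each clique lies in one of the blocks. By Theorem~\ref{thm:chordal} it can be completed to a Gram matrix. The vectors \eqref{eq:zeros}, preceded by $1$, lie in the kernel of the completion.

Let $\uu_l,\vv_l$ be the Gram vectors that belong to $u_l,v_l$. Put $a=1-\varepsilon$, $b=1+\varepsilon$ and $\w_l=a\uu_l+b\vv_l$. Second differences of \eqref{eq:zeros} with respect to $k$ give
\begin{equation}\label{eq:rec}
\w_k=-b\uu_{k+1}-a\vv_{k+1},\quad\text{hence}\quad b\w_k+a\w_{k+1}=-4\varepsilon\uu_{k+1},\qquad k\in\irg1{K-1}.
\end{equation}
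If $g$ lacks the asserted property, then $\uu_l=\vv_l=\oo$ for some $l$. Then $\w_l=\oo$, and \eqref{eq:rec} yields
\begin{equation}\label{eq:small}
\|\w_1\|^2\le\Bigl(4\varepsilon\sum_k\|\uu_k\|\Bigr)^2\le16\varepsilon^2K\sum_k\|\uu_k\|^2 .
\end{equation}

Suppose this happens for every summand, and concatenate the Gram vectors of all summands. Relations \eqref{eq:rec} and the outer inequality in \eqref{eq:small} persist, and the specified inner products are now those given by $Q$. In particular all $\uu_k,\vv_k$ are unit vectors, and $\uu_1$ is orthogonal to $\uu_2$ and $\vv_2$. By \eqref{eq:rec} it is orthogonal to $\w_1$. From $b\vv_1=\w_1-a\uu_1$ we get $\|\w_1\|^2=b^2-a^2=4\varepsilon$. Hence $4\varepsilon\le16\varepsilon^2K^2=2\varepsilon$, a contradiction.
\end{proof}

To produce signomials from a relaxation, fix $\omega_1,\dots,\omega_m>0$ linearly independent over $\mathbb Q$. Let $\Db_t$ be the diagonal matrix with entries $t^{\omega_j}$. A property holds \emph{eventually} if, for each $\z>\oo$, it holds at $\Db_t\z$ for all sufficiently small $t>0$.

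\begin{lem}\label{lem:limit}
Let $\mathcal V$ be a finite-dimensional space of semialgebraic functions on the feasible set.
\begin{enumerate}
\item[(a)] Each $h\in\mathcal V$ is eventually zero, or there are $c\ne0$ and $\alpha\in\mathbb Q^m$ such that $t^{-\omega\T\alpha}h(\Db_t\z)\to c\z^\alpha$ as $t\to0$, for all $\z>\oo$.
\item[(b)] Modulo eventually zero functions, $\mathcal V$ has a basis $h_1,\dots,h_r$ whose limits in (a) are distinct monomials $\z^{\alpha_1},\dots,\z^{\alpha_r}$.
\end{enumerate}
\end{lem}

\begin{proof}
For polynomials, (a) follows from the choice of $\omega$. So the eventual sign of a polynomial does not depend on $\z$. Hence every semialgebraic condition either holds eventually or fails eventually.

A semialgebraic function $h$ satisfies a nontrivial equation $\sum_kP_k(\z)h(\z)^k=0$ with polynomials $P_k$. Suppose $h$ is eventually nonzero. The two largest terms of the equation differ in modulus by a factor at most its degree. By the dichotomy, one fixed pair of nonzero terms is eventually comparable in this way. So for some rational $\alpha$ the ratio $|h|/\z^\alpha$ stays away from $0$ and $\infty$ along each curve. Applying the dichotomy to the conditions $h>c\z^\alpha$, $c\in\R$, shows that $h/\z^\alpha$ has the same limit along all curves. This proves (a).

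Functions with distinct exponents have distinct orders in $t$ and are linearly independent. So at most $\dim\mathcal V$ exponents occur. Choose one normalized function for each. Subtracting multiples of these removes the leading terms of any $h\in\mathcal V$ one after another, until an eventually zero function remains.
\end{proof}

\begin{thm}\label{thm:lower}
Let $n_1\ge2$, $n_2\ge3$ and $S\ge4$. Consider a conic relaxation of \eqref{eq:St} that has the correct optimal value for every objective of the form \eqref{eq:P}.
\begin{enumerate}
\item[(a)] One of its cones has dimension at least $\lfloor S/2\rfloor\, n_2(n_2-1)/2$.
\item[(b)] If all its cones are of the form $\CPP_k$, one of them has order at least $\lfloor S/2\rfloor(n_2-1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\prod_b\mathcal C_b'$ be the smallest face of $\mathcal C$ that contains $\mathcal A\cap\mathcal C$. Its relative interior meets $\mathcal A$. By semialgebraic choice \cite[Chapter 6]{vdD}, the lift of each feasible $\z$ has a preimage $(\mathsf U_b(\z))_b\in\mathcal A\cap\mathcal C$ that depends semialgebraically on $\z$.

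For small $t$, the function $\z\mapsto Q(\Db_t^{-1}\z)$ has minimum zero on the feasible set, and it is an admissible objective up to a constant. Exactness and conic duality give linear functionals $\Mb_{b,t}$, nonnegative on $\mathcal C_b'$, such that
\begin{equation}\label{eq:cert}
Q(\z)=\sum_b\langle\Mb_{b,t},\mathsf U_b(\Db_t\z)\rangle\qquad\text{whenever $\Db_t\z$ is feasible.}
\end{equation}
Each term lies in $[0,Q(\z)]$.

(a) Apply Lemma~\ref{lem:limit} to the span of the coordinates of $\mathsf U_b$, so that $r\le\dim\mathcal C_b$. For each $\z>\oo$ and small $t$, the $b$-th term of \eqref{eq:cert} equals
\[
\sum_{k=1}^rc_k(t)\,t^{-\omega\T\alpha_k}h_k(\Db_t\z),
\]
with coefficients that do not depend on $\z$. Evaluating at $r$ points where the monomials $\z^{\alpha_k}$ form a nonsingular matrix shows that the coefficients are bounded. Along a subsequence, \eqref{eq:cert} therefore converges to a decomposition of $Q$ into nonnegative signomials, of which the $b$-th has at most $\dim\mathcal C_b$ terms. By Lemma~\ref{lem:rigid}, one of them has at least $Kn_2(n_2-1)/2$ terms.

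(b) Write each $\mathsf U_b(\z)$ as a sum of a fixed number of matrices $\h(\z)\h(\z)\T$, with $\h\ge\oo$ semialgebraic. These matrices lie in the face $\mathcal C_b'$, so \eqref{eq:cert} splits further into nonnegative terms. Fix one of them. For $\z,\z'>\oo$ abbreviate $\h=\h(\Db_t\z)$, $\h'=\h(\Db_t\z')$ and $\Mb=\Mb_{b,t}$.

By Lemma~\ref{lem:limit}(a), there is $\lambda>0$ with $\h\ge\lambda\h'$ and $\h'\ge\lambda\h$ for all small $t$. The identity
\[
(\h\pm\lambda\h')(\h\pm\lambda\h')\T+(\h'\mp\lambda\h)(\h'\mp\lambda\h)\T=(1+\lambda^2)\bigl(\h\h\T+\h'(\h')\T\bigr)
\]
shows that the first matrix on the left lies in $\mathcal C_b'$ for both signs. Therefore
\[
2\lambda\,|\h\T\Mb\h'|\le Q(\z)+\lambda^2Q(\z').
\]
Apply Lemma~\ref{lem:limit} to the span of the coordinates of $\h(\cdot)$, so that $r$ is at most the order of the block. Expand $\h\T\Mb\h'$ in the rescaled basis in both arguments. Evaluation at $r^2$ pairs of points bounds the coefficients as in (a). Along a subsequence, $\h\T\Mb\h$ thus tends to a signomial $\sum_{k,l}c_{kl}\z^{\alpha_k+\alpha_l}$, whose exponents span a space of dimension at most $r$. By Lemma~\ref{lem:rigid}, one of these limits contains the squares of $K(n_2-1)$ different variables.
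\end{proof}

\begin{rem}
If $n_1=O(n_2)$, then Theorem~\ref{thm:lower} matches both the dimension of $\CMP$ and the order of Burer's matrix up to absolute factors. Substantially smaller cones are possible only if some objectives are given up.
\end{rem}

\section{A sparse reformulation for most objectives}\label{sec:pos}

We return to the general problem \eqref{eq:P}. Let $\beta_i$ be the homogeneous quadratic part of $q_i$. After scaling the variables, the objective and the equations, we may assume
\begin{equation}\label{eq:norm}
\FF_i\subseteq[0,1]^{n_1+n_2},\qquad|\beta_i(\vv)|\le\|\vv\|^2,\qquad\|\Fb_i\|,\|\Gb_i\|\le1 .
\end{equation}
Let $H\ge1$ be such that any linearly independent columns of any $\Gb_i$ form a matrix with smallest singular value at least $1/H$. For \eqref{eq:St} one can take $H=\sqrt{n_1+n_2}$. We fix $\phi\ge1$ and $\delta\in(0,1)$, and define $\Lambda$ by \eqref{eq:Lambda}. Note that $S\le1/p_{\min}$.

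\subsection{The extended first stage}

Let $J,P\ge2$ be integers and let $\mathcal P$ be the set of the first $P$ primes. We first add the leading binary digits of $\x$:
\begin{equation}\label{eq:digits}
\x=\sum_{j=1}^J2^{-j}\dd_j+2^{-J}\bxi,\qquad\dd_j\in\{0,1\}^{n_1},\quad\bxi\in[0,1]^{n_1}.
\end{equation}
The digits $\dd_1,\dots,\dd_j$ specify a closed dyadic cube of \emph{level} $j$, that is, of side $2^{-j}$, which contains $\x$. Its \emph{code} $\nu_j<2^{n_1j}$ is the integer whose binary digits are the entries of $\dd_1,\dots,\dd_j$.

Next we record the residues of the codes. For $j\in\irg1J$ and $m\in\mathcal P$ we require
\begin{equation}\label{eq:res}
\nu_j=m\,k_{j,m}+\sum_{b=0}^{m-1}b\,\eta_{j,m,b},\qquad\sum_{b=0}^{m-1}\eta_{j,m,b}=1,\qquad\eta_{j,m,b}\in\{0,1\},
\end{equation}
where the integer $k_{j,m}$ is written with $n_1J$ binary variables. Finally, the constraints
\begin{equation}\label{eq:prod}
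\bzeta_{m,b}\in[0,\eta_{J,m,b}]^{n_1},\qquad\sum_{b=0}^{m-1}\bzeta_{m,b}=\bxi
\end{equation}
enforce $\bzeta_{m,b}=\eta_{J,m,b}\bxi$. We turn all upper bounds into equations with nonnegative slacks. In total there are $N=O(n_1J^2P^3)$ new variables.

A solution $\hat\x\in\R_+^{n_1+N}$ of \eqref{eq:digits}--\eqref{eq:prod}, including $\x$, is called a \emph{state}, and its nested cubes form its \emph{chain}. Every $\x\in[0,1]^{n_1}$ extends to a state, so the problem is unchanged. Its $\CPI$ relaxation reads
\begin{equation}\label{eq:R}
\begin{split}
\min\ &\mathrm{Tr}(\mathsf{AX})+\mathbf a\T\x+\sum_{i=1}^Sp_i\bigl[\mathrm{Tr}(\mathsf B_i\mathsf Z_i)+\mathrm{Tr}(\mathsf C_i\mathsf Y_i)+\mathbf c_i\T\y_i\bigr]\\
\text{s.t.: }&
\begin{pmatrix}1&\hat\x\T&\y_i\T\\ \hat\x&\hat{\mathsf X}&\hat{\mathsf Z}_i\T\\ \y_i&\hat{\mathsf Z}_i&\mathsf Y_i\end{pmatrix}\in\CPP_{1+n_1+N+n_2}\ \text{ satisfies \eqref{eq:Burer}},\qquad i\in\irg1S.
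\end{split}
\end{equation}
Here $\mathsf X$ and $\mathsf Z_i$ are the parts of $\hat{\mathsf X}$ and $\hat{\mathsf Z}_i$ that belong to $\x$. In block $i$, conditions \eqref{eq:Burer} refer to the equations of $\FF_i$ together with \eqref{eq:digits}--\eqref{eq:prod}.

Every quadratic polynomial in $\hat\x$ can serve as a multiplier between the blocks of \eqref{eq:R}. We will construct multipliers on dyadic cubes that shrink towards the optimal solution. That solution is not known in advance, and an indicator variable for every cube would be too expensive. The residues act as fingerprints of the cubes, as in the method of Karp and Rabin \cite{KR}, and provide approximate indicators at a much lower cost.

\subsection{Regularity under random linear costs}

For an optimal solution $\z^*=(\x^*,\y_1^*,\dots,\y_S^*)$, let $\mathcal L$ be the space of solutions of the homogeneous equations of \eqref{eq:P} that vanish wherever $\z^*$ does. We call the problem \emph{$(\kappa,\tau)$-regular} if there are $\kappa_i\ge1$ with $\sum_ip_i\kappa_i\le\kappa$ such that, for all $\z\in\FF$ and all $i$,
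\begin{gather}
f(\z)-f(\z^*)\ge\|\x-\x^*\|^2/\kappa,\qquad f(\z)-f(\z^*)\ge p_i\|\y_i-\y_i^*\|^2/\kappa_i,\label{eq:growth}\\
\nabla f(\z^*)\T(\z-\z^*)\ge\tau\dist(\z-\z^*,\mathcal L).\label{eq:margin}
\end{gather}
The next lemma is a continuous counterpart of the isolation lemma of Beier and V\"ocking \cite{BV}. It is important that only the average of the $\kappa_i$ has to be small.

\begin{lem}\label{lem:reg}
Let the entries of $\mathbf a,\mathbf c_1,\dots,\mathbf c_S$ be independent with densities at most $\phi$. With probability at least $1-\delta$, the problem is $(\Lambda^c,2^{-\Lambda^c})$-regular, where $c$ is an absolute constant.
\end{lem}

\begin{proof}
Write the linear term of $f$ in $z_j$ as $\hat p_jt_jz_j$. Here $t_j$ is the random coefficient, and $\hat p_j$ equals $1$ in the first stage and $p_i$ in scenario $i$. Note that $\sum_j\hat p_j=n_1+n_2$.

\emph{Growth.} Fix all coefficients except $t=t_j$, and let $V(t)$ be the optimal value divided by $\hat p_j$. This function is concave with slopes in $[0,1]$, so $\mu=-V''$ is a measure of mass at most one. Put
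\[
M_j=\sup_{s>0}\frac{\mu([t-s,t+s])}{2s}.
\]
The Hardy--Littlewood maximal inequality gives $\Pr(M_j>\lambda)\le3\phi/\lambda$. If $M_j$ is finite, then $V'(t)=z_j^*$, and for all $\z\in\FF$ and $s\in\R$ we have
\[
f(\z)/\hat p_j+sz_j\ge V(t+s)\ge V(t)+sz_j^*-M_js^2 .
\]
Optimizing over $s$ yields $\hat p_j(z_j-z_j^*)^2\le4M_j(f(\z)-f(\z^*))$.

Let $T=12\phi n/\delta$. Then $\Pr(\max_jM_j>T)\le\delta/4$ and $\mathbb E\min\{M_j,T\}\le1+3\phi\ln T$. By Markov's inequality,
\[
\sum_j\hat p_jM_j\le4(n_1+n_2)(1+3\phi\ln T)/\delta=\Lambda^{O(1)}
\]
with probability at least $1-\delta/2$. This proves \eqref{eq:growth}, with $\kappa_i=1+4\sum M_j$ summed over the coordinates of $\y_i$. In particular $\z^*$ is unique on this event.

\emph{Counting supports.} If a quadratic function has a unique minimizer on a polytope, its Hessian is positive definite along the smallest face containing that point. Consider a set $\sigma\subseteq\irg1{n_2}$ such that $\mathsf C_i$ is positive definite on the vectors of $\ker\Gb_i$ supported in $\sigma$. Minimize $q_i(\x,\cdot)$ over the solutions of $\Fb_i\x+\Gb_i\y=\mathbf r_i$ supported in $\sigma$. Whenever there are such solutions, the minimizer is given by an affine map $\y_{i,\sigma}(\x)$. If $\z^*$ is unique, then $\y_i^*$ is the best feasible one among the candidates $\y_{i,\sigma}(\x^*)$.

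The support of $\y_i^*$ is therefore determined by the signs at $\x^*$ of at most $2\cdot4^{n_2}$ polynomials of degree at most two. These are the coordinates of the candidates, their squared residuals in the equations, and the differences of their values. They involve no linear cost other than $\mathbf c_i$.

Quadratic polynomials are affine in at most $2n_1^2$ monomials, and $k$ affine functions on $\R^d$ have at most $(2k+1)^d$ sign patterns. If only $t_j$ varies, the polynomials stay fixed for all scenarios but at most one. So the supports of unique minimizers $\z^*$ take at most
\[
\Omega:=2^{n_1+n_2}\bigl(S\,4^{n_2+1}+1\bigr)^{2n_1^2}
\]
values.

\emph{Margin.} For such a support $\sigma\subseteq\irg1n$, let $\z_\sigma$ minimize $f$ over the solutions of all equations that are supported in $\sigma$. It is an affine function of $(t_j)_j$. Let $\mathcal W_\sigma$ be the set of cost vectors for which $\z_\sigma$ is a KKT point whose multipliers for $\z\ge\oo$ vanish on $\sigma$. This set is a polyhedron, so it meets every line in an interval.

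Put $\rho=\delta/(4n\phi\Omega)$. Take a union bound over $j$, the $\Omega$ supports and the two endpoints of each interval. Outside an event of probability $\delta/2$, if $\z^*$ is unique with support $\sigma$, then any one cost can be moved by $\pm\rho$ without leaving $\mathcal W_\sigma$. By convexity we may then add $\dd\T\z$ to $f$ for any $\dd$ with $\|\dd\|\le\tau:=\rho p_{\min}/\sqrt n$. If $\dd\perp\mathcal L$, this does not move $\z_\sigma=\z^*$. Hence
\[
(\nabla f(\z^*)+\dd)\T(\z-\z^*)\ge0\qquad\text{for all }\z\in\FF .
\]
Minimizing over these $\dd$ gives \eqref{eq:margin}. Finally, $\log_2(1/\tau)=\Lambda^{O(1)}$.
\end{proof}

\subsection{Local multipliers}

In this subsection the problem is $(\kappa,\tau)$-regular. We fix any $L\ge60H^3\kappa$ and put
\[
L_i:=60H^3\kappa_i,\qquad r_0:=\frac{p_{\min}\tau}{8nL^3},
\]
so that $\sum_ip_iL_i\le L$. We write $\uu=\x-\x^*$, $\w=\y-\y_i^*$ and $\mathcal D_i=\FF_i-(\x^*,\y_i^*)$. The vector $\w^0$ agrees with $\w$ where $\y_i^*$ vanishes and is zero elsewhere. Let $\mathcal N$ be the projection of $\mathcal L$ to the first stage, and let $\uu^\perp$ be the component of $\uu$ orthogonal to $\mathcal N$.

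By \eqref{eq:margin}, the point $\z^*$ minimizes $\nabla f(\z^*)\T\z-\tau n^{-1/2}\sum_{j\colon z_j^*=0}z_j$ over $\FF$. Linear programming duality gives multipliers $\boldsymbol\pi_i$ and vectors $\s_0,\dots,\s_S\ge\oo$ such that, at $\z^*$,
\[
\nabla_{\y}q_i=\Gb_i\T\boldsymbol\pi_i+\s_i,\qquad\sum_ip_i\mathbf g_i=\oo,\quad\text{where }\mathbf g_i:=\nabla_{\x}q_i-\Fb_i\T\boldsymbol\pi_i-\s_0 .
\]
The entries of $(\s_0,\dots,\s_S)$ are zero on the support of $\z^*$ and at least $\tau/\sqrt n$ elsewhere. On $\mathcal D_i$ we thus have
\begin{equation}\label{eq:taylor}
\begin{split}
q_i(\x,\y)&=q_i(\x^*,\y_i^*)+\mathbf g_i\T\uu+\ell_i(\uu,\w)+\beta_i(\uu,\w),\\
\ell_i(\uu,\w)&:=\s_0\T\uu+\s_i\T\w\ge\tau\|\w^0\|/\sqrt n .
\end{split}
\end{equation}
Define
\[
h_i(\uu):=\min_{\w\colon(\uu,\w)\in\mathcal D_i}(\ell_i+\beta_i)(\uu,\w),\qquad
\psi_i(\uu):=\min_{\w\colon(\uu,\w)\in\mathcal D_i}\ell_i(\uu,\w),\qquad\Psi:=\sum_ip_i\psi_i .
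\]
Both $h_i$ and $\psi_i$ are $+\infty$ outside the same polytope. Inequalities for a single scenario that involve them are meant on this polytope. The function $\psi_i$ is nonnegative, convex and polyhedral, and $h_i(\oo)=\psi_i(\oo)=0$. Regularity gives
\begin{equation}\label{eq:agg}
\sum_ip_ih_i(\uu)\ge\frac{60}L\|\uu\|^2,\qquad\Psi(\uu)\ge\tau\|\uu^\perp\|\qquad\text{for all }\uu\in\R^{n_1},
\end{equation}
and, by changing only $\y_i$ in \eqref{eq:growth},
\begin{equation}\label{eq:single}
(\ell_i+\beta_i)(\oo,\w)\ge\|\w\|^2/\kappa_i\qquad\text{if }(\oo,\w)\in\mathcal D_i .
\end{equation}

We need the classical conformal decomposition in the following form.

\begin{lem}\label{lem:conf}
Every $\w\in\R^{n_2}$ has a \emph{reduction} $\dd$: each $d_j$ lies between $0$ and $w_j$, $\Gb_i\dd=\Gb_i\w$, and $\|\dd\|\le H\|\Gb_i\w\|$. Consequently, if $(\uu,\w),(\uu',\w')\in\mathcal D_i$, there is $\dd$ with
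\[
(\uu',\w+\dd)\in\mathcal D_i,\qquad(\uu,\w'-\dd)\in\mathcal D_i,\qquad\|\dd\|\le H\|\uu-\uu'\| .
\]
\end{lem}

\begin{proof}
After deleting columns and changing signs we may assume $\w>\oo$. In the polyhedron $\{\vv\ge\oo\colon\Gb_i\vv=\Gb_i\w\}$, write $\w$ as a convex combination $\dd$ of vertices plus a recession direction. Vertices are supported on linearly independent columns, which gives the norm bound. For the second claim, reduce $\w'-\w$. Both new points then lie coordinatewise between $\w$ and $\w'$.
\end{proof}

The value function $h_i$ may have both convex and concave kinks. We now show that near the origin it differs from $\psi_i$ by a function with a small Lipschitz constant.

\begin{lem}\label{lem:split}
If $\w$ attains $h_i(\uu)$, then $\|(\uu,\w)\|\le6H\kappa_i\|\uu\|$. Moreover $h_i=\psi_i+R_i$, where $R_i\colon\R^{n_1}\to\R$ satisfies $R_i(\oo)=0$ and
\begin{equation}\label{eq:lip}
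|R_i(\uu)-R_i(\uu')|\le L_i(\|\uu\|+\|\uu'\|)\,\|\uu-\uu'\| .
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:conf} to $(\oo,\oo)$ and $(\uu,\w)$, and write $\chi=\ell_i+\beta_i$. By optimality and \eqref{eq:single},
\[
\begin{split}
0\ge\chi(\uu,\w)-\chi(\uu,\dd)&\ge\chi(\oo,\w-\dd)-2\|(\uu,\dd)\|\,\|\w-\dd\|\\
&\ge\|\w-\dd\|^2/\kappa_i-4H\|\uu\|\,\|\w-\dd\| .
\end{split}
\]
So $\|\w-\dd\|\le4H\kappa_i\|\uu\|$, and the first claim follows.

Put $R_i=h_i-\psi_i$ on the common domain. Let $\w$ attain $h_i(\uu)$, let $\w'$ attain $\psi_i(\uu')$, and take $\dd$ from Lemma~\ref{lem:conf}. By linearity,
\[
\ell_i(\uu',\w+\dd)-\psi_i(\uu')=\ell_i(\uu,\w)-\ell_i(\uu,\w'-\dd)\le\ell_i(\uu,\w)-\psi_i(\uu).
\]
The points $(\uu',\w+\dd)$ and $(\uu,\w)$ are at distance at most $D:=2H\|\uu-\uu'\|$. Hence
\[
\begin{split}
R_i(\uu')-R_i(\uu)&\le\beta_i(\uu',\w+\dd)-\beta_i(\uu,\w)\le D\,(12H\kappa_i\|\uu\|+D)\\
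&\le28H^2\kappa_i(\|\uu\|+\|\uu'\|)\|\uu-\uu'\| .
\end{split}
\]
The metric $\bigl\|\,\|\uu\|\uu-\|\uu'\|\uu'\bigr\|$ lies between $\frac12$ and $1$ times $(\|\uu\|+\|\uu'\|)\|\uu-\uu'\|$; for the lower bound, take the inner product with $\uu-\uu'$. McShane's Lipschitz extension with respect to this metric defines $R_i$ on all of $\R^{n_1}$ and gives \eqref{eq:lip}.
\end{proof}

Lemma~\ref{lem:split} will handle cubes that are small compared with their distance from $\x^*$. Very close to $\x^*$ we need a quadratic minorant instead.

\begin{lem}\label{lem:inner}
There are quadratic forms $E_i$ on $\R^{n_1}$ such that, for all $\uu$,
\[
E_i(\uu)\le L_i\|\uu\|^2,\qquad\sum_ip_iE_i(\uu)\ge\|\uu\|^2/L-2L^3\|\uu^\perp\|^2,
\]
and such that $h_i(\uu)\ge\frac12\psi_i(\uu)+E_i(\uu)$ whenever $\|\uu\|\le r_0$.
\end{lem}

\begin{proof}
For $\vv\in\mathcal N$, call $\w$ \emph{admissible} if $\Fb_i\vv+\Gb_i\w=\oo$ and $\w^0=\oo$. Let $\bar E_i(\vv)$ be the minimum of $\beta_i(\vv,\w)$ over admissible $\w$. By \eqref{eq:single} this is a strictly convex problem, so $\bar E_i$ is a quadratic form on $\mathcal N$. Reducing an admissible vector shows $\bar E_i(\vv)\le4H^2\|\vv\|^2$. The minimizers for all $i$ form, together with $\vv$, a direction in $\mathcal L$. A short step from $\z^*$ in this direction is feasible, so \eqref{eq:growth} gives $\sum_ip_i\bar E_i(\vv)\ge60\|\vv\|^2/L$. The first two claims therefore hold for
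\[
E_i(\uu):=\bar E_i(\uu-\uu^\perp)-L_i\bigl(L^{-2}\|\uu\|^2+L^2\|\uu^\perp\|^2\bigr).
\]

Let $\w$ attain $h_i(\uu)$. Put $\vv=\uu-\uu^\perp$ and $D=\|\uu^\perp\|+\|\w^0\|$, so that $D\le7H\kappa_i\|\uu\|$. Take any $\w'$ admissible for $\vv$, and let $\dd$ be a reduction of $\w'-\w+\w^0$. Then $\Gb_i\dd=\Fb_i\uu^\perp+\Gb_i\w^0$, so $\|\dd\|\le HD$. The vector $\w-\w^0+\dd$ is admissible for $\vv$, and $(\vv,\w-\w^0+\dd)$ is within $2HD$ of $(\uu,\w)$. Hence
\[
\bar E_i(\vv)-\beta_i(\uu,\w)\le2HD\,(12H\kappa_i\|\uu\|+2HD)\le L_i\|\uu\|\bigl(\|\uu^\perp\|+\|\w^0\|\bigr).
\]
If $\|\uu\|\le r_0$, then \eqref{eq:taylor} and $L_i\le L/p_{\min}$ give $L_i\|\uu\|\|\w^0\|\le\frac12\ell_i(\uu,\w)$. Also $\|\uu\|\|\uu^\perp\|\le L^{-2}\|\uu\|^2+L^2\|\uu^\perp\|^2$. Thus $h_i(\uu)\ge\frac12\ell_i(\uu,\w)+E_i(\uu)$, which proves the last claim.
\end{proof}

For a dyadic cube $\QQ$ let $r_\QQ:=\max_{\x\in\QQ}\|\x-\x^*\|$. Part (A) of the next lemma gives a certificate on $\QQ$. Part (B) limits the damage when this certificate is used by mistake at a more distant point.

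\begin{lem}\label{lem:local}
Suppose that (i) $\diam\QQ\le L^{-4}r_\QQ$, or that (ii) $\QQ$ has level $J$ and $r_\QQ\le r_0$. Then there are polynomials $\lambda_{i,\QQ}(\x,\bxi)$ such that the following holds for every state.
\begin{enumerate}
\item[(A)] If $\QQ$ belongs to its chain, then
\[
\lambda_{i,\QQ}\le h_i(\uu)-L^{-2}\psi_i(\uu),\qquad\textstyle\sum_ip_i\lambda_{i,\QQ}\ge\|\uu\|^2/L .
\]
\item[(B)] If $\|\uu\|\ge r_\QQ$, then
\[
\lambda_{i,\QQ}\le\psi_i(\uu)+L_i\|\uu\|^2,\qquad\textstyle\sum_ip_i\lambda_{i,\QQ}\ge-4L^3\|\uu\|^2 .
\]
\end{enumerate}
In case (i) they are affine functions of $\x$. In case (ii) they are linear combinations of $1,x_k,\xi_k,\xi_kx_l,\xi_k\xi_l$.
\end{lem}

\begin{proof}
Write $r=r_\QQ$. Since the $\psi_i$ are polyhedral and finite at $\oo$, we have $\partial\Psi=\sum_ip_i\partial\psi_i$ \cite[Theorem 23.8]{Rock}.

\emph{Case (i).} Choose $\uu_0\in\QQ-\x^*$ of norm $r$, and let $\uu_1$ minimize $\Psi(\cdot)+\frac12L^3\|\cdot-\uu_0\|^2$. Then $L^3(\uu_0-\uu_1)\in\partial\Psi(\uu_1)$. Since $\oo\in\partial\Psi(\oo)$, monotonicity gives $(\uu_0-\uu_1)\T\uu_1\ge0$. So both $\|\uu_1\|$ and $D:=\|\uu_0-\uu_1\|$ are at most $r$. By the sum rule there are affine functions $A_i\le\psi_i$ with
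\[
A(\uu):=\sum_ip_iA_i(\uu)=\Psi(\uu_1)+L^3(\uu_0-\uu_1)\T(\uu-\uu_1).
\]
Set
\[
\lambda_{i,\QQ}:=(1-L^{-2})A_i(\uu)+R_i(\uu_0)-2L_iL^{-4}r^2 .
\]
The first inequalities in (A) and (B) follow from \eqref{eq:lip}.

Let $R=\sum_ip_iR_i$, so that $|R(\uu_0)|\le Lr^2$. On the ball of radius $r$, the function $R-60\|\cdot\|^2/L$ is $3Lr$-Lipschitz. Applying \eqref{eq:agg} at $\uu_1$, we get for $\x\in\QQ$
\[
A(\uu)+R(\uu_0)\ge\frac{60r^2}L-3LrD+L^3D^2-\frac{r^2}L\ge\frac{56r^2}L .
\]
Thus $\sum_ip_i\lambda_{i,\QQ}\ge\bigl(56(1-L^{-2})-1-2L^{-2}\bigr)r^2/L\ge r^2/L$, which completes (A). For $\|\uu\|\ge r$ we have $A(\uu)\ge-2L^3\|\uu\|^2$, which completes (B).

\emph{Case (ii).} Let $\tilde\uu=\x_\QQ+2^{-J}\bxi-\x^*$, where $\x_\QQ$ is the lower corner of $\QQ$. Always $\|\tilde\uu\|\le r$, and $\tilde\uu=\uu$ if $\QQ$ belongs to the chain. Let $(\mathbf b_l)$ be an orthonormal basis of $\mathcal N^\perp$. Since $8n_1L^3r\le\tau$, the vectors $\pm8n_1L^3r\,\mathbf b_l$ lie in $\partial\Psi(\oo)$ by \eqref{eq:agg}. Write them as $\sum_ip_i\vv^\pm_{i,l}$ with $\vv^\pm_{i,l}\in\partial\psi_i(\oo)$, and set
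\[
\lambda_{i,\QQ}:=E_i(\tilde\uu)+\frac1{8n_1}\sum_{l}\sum_{\pm}\Bigl(1\pm\frac{\mathbf b_l\T\tilde\uu}r\Bigr)(\vv^\pm_{i,l})\T\uu .
\]
The weights in the double sum are nonnegative and add up to at most $\frac14$. Therefore
\[
\lambda_{i,\QQ}\le E_i(\tilde\uu)+\tfrac14\psi_i(\uu),\qquad
\sum_ip_i\lambda_{i,\QQ}=\sum_ip_iE_i(\tilde\uu)+2L^3(\tilde\uu^\perp)\T\uu .
\]
Both (A) and (B) now follow from Lemma~\ref{lem:inner}.
\end{proof}

\subsection{Main result: exactness with one small block per scenario}

\begin{thm}\label{thm:main}
One can choose $J$ and $P$, depending only on $n_1$ and $\Lambda$, such that $N\le\Lambda^{O(n_1)}$ and the following holds for every problem \eqref{eq:P} normalized by \eqref{eq:norm}.
\begin{enumerate}
\item[(a)] Let the entries of $\mathbf a,\mathbf c_1,\dots,\mathbf c_S$ be independent with densities at most $\phi$. With probability at least $1-\delta$, problems \eqref{eq:P} and \eqref{eq:R} have the same optimal value. On the same event \eqref{eq:P} has a unique minimizer $\z^*$, and in every optimal solution of \eqref{eq:R} the components $(\x,\mathsf X,(\y_i,\mathsf Z_i,\mathsf Y_i)_i)$ form the lift of $\z^*$.
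\item[(b)] For all linear costs, the two optimal values differ by at most $(n_1+n_2)/\phi$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\kappa=\Lambda^c$ and $\tau=2^{-\Lambda^c}$ from Lemma~\ref{lem:reg}, and let $L=60\Lambda^{c+3}$. Choose $J=\Lambda^{O(1)}$ so large that $\sqrt{n_1}\,2^{-J}L^4\le r_0$, and put
\[
K:=(6n_1L^4)^{n_1},\qquad P:=\lceil11n_1J^2KL^4\rceil,\qquad\theta:=\frac1{10L^4}.
\]
Then $N\le\Lambda^{O(n_1)}$. For (a) it suffices to treat a $(\kappa,\tau)$-regular problem.

\emph{A Whitney decomposition.} Start from $[0,1]^{n_1}$ and subdivide a cube whenever its level is below $J$ and $\diam\QQ>L^{-4}r_\QQ$. Call the final cubes \emph{leaves}. By the choice of $J$, each leaf satisfies (i) or (ii) of Lemma~\ref{lem:local}. The unit cube is subdivided, so a leaf has level $j\ge1$. Since its parent was subdivided, it satisfies $r_\QQ\le2\sqrt{n_1}L^42^{-j}$. At most $K$ cubes of level $j$ meet the ball of the latter radius about $\x^*$. So there are at most $JK$ leaves. The chain of each state contains exactly one of them.

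\emph{Approximate indicators.} Two different codes of the same level differ by less than $2^{n_1J}$, so they are congruent modulo at most $n_1J$ primes. Let $\QQ$ be a leaf of level $j$ with code $\nu$. Call $m\in\mathcal P$ \emph{good} for $\QQ$ if no other cube of level $j$ that meets the ball $\{\|\uu\|\le r_\QQ\}$ has a code congruent to $\nu$ modulo $m$. At least $P-n_1JK\ge10n_1J^2KL^4$ primes are good. Let $\gamma_\QQ$ be the average of $\eta_{j,m,\,\nu\bmod m}$ over the good primes.

Consider a state whose chain contains the leaf $\QQ_0$. Then $\gamma_{\QQ_0}=1$. For every other leaf we have $0\le\gamma_\QQ\le\theta/(JK)$, and $\gamma_\QQ=0$ unless $\|\uu\|>r_\QQ$. The wrong leaves thus have total weight at most $\theta$, and part (B) of Lemma~\ref{lem:local} applies to all those that have positive weight.

\emph{Global multipliers.} Define
\[
\lambda_i:=\sum_{\QQ\text{ leaf}}\gamma_\QQ\,\lambda_{i,\QQ}-\theta L_i\|\uu\|^2 .
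\]
On states, $\lambda_i$ coincides with a quadratic polynomial in $\hat\x$. This is clear for the terms from case (i). In case (ii) we substitute $\eta_{J,m,b}\bxi=\bzeta_{m,b}$. Lemma~\ref{lem:local} gives
\begin{align}
\lambda_i&\le h_i-L^{-2}\psi_i+\theta\bigl(\psi_i+L_i\|\uu\|^2\bigr)-\theta L_i\|\uu\|^2\le h_i,\label{eq:g1}\\
\sum_ip_i\lambda_i&\ge\bigl(L^{-1}-4\theta L^3-\theta L\bigr)\|\uu\|^2\ge\frac{\|\uu\|^2}{2L}.\label{eq:g2}
\end{align}
Inequality \eqref{eq:g2} holds for all states, including those that are infeasible in some scenario.

\emph{Exactness.} Take a feasible solution of \eqref{eq:R}. By Theorem~\ref{thm:Burer}, block $i$ is the moment matrix of a probability measure on pairs $(\hat\x,\y)$, where $\hat\x$ is a state and $(\x,\y)\in\FF_i$. Let $\mathbb E_i$ be its expectation. The blocks share $\hat\x$ and $\hat{\mathsf X}$, so $\mathbb E_i=\mathbb E_1$ on quadratic polynomials in the state. By \eqref{eq:taylor}, \eqref{eq:g1}, \eqref{eq:g2} and $\sum_ip_i\mathbf g_i=\oo$, the objective value is
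\[
\begin{split}
\sum_ip_i\,\mathbb E_iq_i&\ge f(\z^*)+\sum_ip_i\,\mathbb E_i\bigl[\mathbf g_i\T\uu+\lambda_i\bigr]\\
&=f(\z^*)+\mathbb E_1\Bigl[\sum_ip_i\lambda_i\Bigr]\ge f(\z^*)+\frac{\mathbb E_1\|\uu\|^2}{2L}.
\end{split}
\]
Since \eqref{eq:R} is a relaxation, the optimal values agree. At an optimal solution, all measures are concentrated on $\x=\x^*$. By \eqref{eq:single}, the $i$-th is then concentrated on $\y=\y_i^*$. This proves (a).

For (b), perturb the given linear costs independently and uniformly in $[-\frac1{2\phi},\frac1{2\phi}]$. This changes each of the two optimal values by at most $(n_1+n_2)/(2\phi)$. By (a), some such perturbation makes them equal.
\end{proof}

\begin{rem}
For \eqref{eq:St} with fixed $n_1,n_2$ and $p_i=1/S$, take $\phi=1/\delta=\log S$. The blocks still have polylogarithmic order. The probability of exactness tends to one, although the perturbation may tend to zero. By Theorem~\ref{thm:lower}, exactness for all objectives would require a block of order $\Omega(S)$ as soon as $n_1\ge2$ and $n_2\ge3$.
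\end{rem}

\subsection{Limitations of the reformulation}

Theorem~\ref{thm:main} concerns linear constraints over nonnegative orthants. The general ground cones and the quadratic constraints admitted in \cite{Gabl} are not covered, because our proof uses polyhedrality. The bound on $N$ is exponential in $n_1$, and we have not optimized the constants. The result is therefore an asymptotic statement for many scenarios, and we make no claim about practical running times. It closes what \cite{Gabl} calls the completability gap. Approximating the individual completely positive blocks remains a separate task.

\section*{Conclusion}

For linearly constrained two-stage quadratic problems and most objectives, the cone $\CMP$ can be replaced by one ordinary completely positive block per scenario, of order polylogarithmic in the number of scenarios. For exactness on all objectives, the sizes obtained by Burer and Gabl have the optimal order in $S$. It remains open whether the dependence on $n_1$ can be made polynomial, and whether the main theorem extends to non-polyhedral ground cones.

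\end{document}
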